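# The Sample Complexity of Compressed Blind-Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse multichannel blind deconvolution (S-MBD), $L$-sparse filters of length $M_x$ are to be identified from their convolutions with a common unknown source. When the channel outputs are compressed, existing guarantees ask for $2L^2+M_x-1$ filtered samples or $2L^2$ Fourier samples per channel, while only $2L$ are known to be necessary. We close this gap. An explicit real compression filter identifies all $L$-sparse filters from $4L-2$ samples per channel, whatever the signal lengths. No real compression filter succeeds with $4L-4$ samples once the lengths are of order $L$, and for long signals no real linear compression succeeds with $4L-3$. We also show that the structure of the filter matters. For long sources, a generic filter needs $M_x+4L-3$ samples, up to one sample. A filter built from consecutive harmonics can fail with $2L^2-2L$ samples, whereas $16L$ random harmonics suffice.

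## I. Introduction

Radar, sonar and ultrasound receivers record echoes of one pulse from a few reflectors. Each receiver therefore observes a common source convolved with its own sparse filter. When the pulse is unknown, finding the filters is the S-MBD problem. The cost of a receiver grows with the number of samples it keeps, so we would like to know how few samples determine the filters.

Mulleti et al. [1] combined the cross-convolution method of Xu et al. [2] with spark arguments. They showed that $2L^2$ Fourier samples from each of two coprime channels suffice, and that $2L$ are necessary. The samples are acquired with a discrete sum-of-sincs (D-SoS) filter. The same bounds appear in continuous time [3]. Tolooshams et al. [4, Theorem 1] allowed a general compression filter. Their sufficient spark condition requires at least $2L^2+M_x-1$ samples, and their necessary condition again gives $2L$. To our knowledge, these are the best bounds that hold for all sparse filters.

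Counts linear in the number of unknowns are available in other bilinear problems. Li et al. [5] treated blind calibration with generic dictionaries and generic signals. Kech and Krahmer [6] showed that $2(s_1+s_2)-2$ measurements are optimal for stable injectivity of complex bilinear maps on pairs of sparse vectors. Sontag [7] and Alberti et al. [8] showed that $2d+1$ generic samples identify a $d$-parameter analytic model. In S-MBD, however, the sparsity basis is fixed, the signals are real, and the source can have far more unknowns than there are measurements.

Two questions remain. What is the true price of not knowing the source? And which compression filters attain it?

### A. Contributions

- We show that the least number of real samples per channel that works for all signal lengths is exactly $4L-2$ (Theorem 1). It is attained by an explicit sum of damped cosines. This filter is within one sample of optimal throughout the parameter range of [4, Theorem 1].
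- For generic compression filters, we reduce $M_x+2L^2-1$ to $M_x+4L-3$. For long sources this is optimal to within one sample (Theorem 2).
- We show that the bound of [1] is asymptotically tight under its own hypotheses, and that random harmonics make it linear in $L$ (Propositions 1 and 2).

The sufficiency proofs apply parameter counting, in the tradition of [6]–[9], to the cross-convolution relation. The main work lies in the necessary conditions, whose proofs are topological.

### B. Notations and Organization

A vector $\mathbf x$ is identified with the polynomial $X(z)=\sum_m x[m]z^m$, so that convolution becomes multiplication. The space of real polynomials of degree less than $M$ is $\mathcal P_M$. A polynomial is $L$-sparse if it has at most $L$ nonzero coefficients. We write $\mathrm j=\sqrt{-1}$ and $u^\pm=\max(\pm u,0)$. "Almost every" refers to Lebesgue measure.

Section II defines identifiability, and Section III proves the main theorem. Section IV treats generic and harmonic filters. Two topological lemmas are proved in the Appendix.

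## II. Problem Formulation

Fix $N\ge2$ and $2\le L\le M_x$. The channel outputs are $Y_n=S_0X_n$, $n=1,\dots,N$, under the following assumptions.

- **(A1) Sparse filters:** the $X_n\in\mathcal P_{M_x}$ are $L$-sparse and not all zero.
- **(A2) FIR source:** $S_0\in\mathcal P_{M_s}$.

The outputs have length $M_y=M_s+M_x-1$. We observe $\Phi(Y_n)$, where $\Phi:\mathcal P_{M_y}\to\mathbb R^K$ is linear. The filter-based compression of [4] uses a filter $\mathbf h$ of length $M_h=M_y+K-1$ and takes $\Phi=\mathbf T_h$, where

$$
\mathbf T_h(Y)[i]=\sum_{m=0}^{M_y-1}h[M_y-1+i-m]\,y[m],\qquad 0\le i<K. \tag{1}
$$

An *alternative solution* consists of any $\hat S\in\mathcal P_{M_s}$ and $L$-sparse $\hat X_n\in\mathcal P_{M_x}$ with $\Phi(\hat S\hat X_n)=\Phi(S_0X_n)$ for all $n$.

**Definition.** The filters are *identifiable* for $(\Phi,S_0)$ if, for all filters satisfying (A1), every alternative solution obeys

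$$
\hat X_n=G\,X_n,\qquad n=1,\dots,N, \tag{2}
$$

for some nonzero rational function $G$.

Uncompressed measurements of a nonzero source give (2) with $G=S_0/\hat S$. The common factor is removed by the usual coprimeness conditions.

- **(A3) Coprime filters:** the $X_n$ have no common zero in $\mathbb C\setminus\{0\}$.
- **(A4) Coprime filters of full length:** the $X_n$ have no common zero in $\mathbb C$, and one of them has degree $M_x-1$.

If both solutions satisfy (A3), then $G$ has no nonzero zeros or poles. The filters are then determined up to scale and shift, as in [1]. If the true filters satisfy (A4), then $G$ is a polynomial of degree zero. The filters are then determined up to scale, as in [4].

Some condition on the filters is needed for this last step. Nonzero end taps of the source, proposed as an alternative in [4], are not enough: if $X_n=1+z$ for all $n$ and $2+z$ divides $S_0$, the two factors can be exchanged.

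## III. Sharp Time-Domain Guarantees for Compressed S-MBD

Relation (2) holds exactly when the $\hat X_n$ are not all zero and every cross-convolution

$$
Q_{nl}=X_n\hat X_l-X_l\hat X_n
$$

vanishes. The spark arguments of [1], [4] use only that $Q_{nl}$ is $2L^2$-sparse. But $Q_{nl}$ lies in the much smaller set

$$
\mathcal Q=\{C_1C_2-C_3C_4:\ C_1,\dots,C_4\in\mathcal P_{M_x}\text{ are }L\text{-sparse}\}.
$$

Normalize one coefficient of each factor. Every nonzero member of $\mathcal Q$ is then a scalar multiple of

$$
Q_\theta=C_1C_2+\theta_0C_3C_4,\qquad C_i=z^{m_{i,0}}+\sum_{l=1}^{L-1}\theta_{i,l}z^{m_{i,l}}, \tag{3}
$$

for some $\theta\in\mathbb R^{4L-3}$ and one of at most $M_x^{4L}$ choices of exponents. This suggests that $4L-2$ samples should be enough. The following theorem confirms this and shows that the count cannot be lowered.

**Theorem 1 (Sample Complexity of Compressive MBD).**

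1. *(Necessary)*

   (a) Let $M_x\ge2L$, $M_s\ge4L-4$ and $K\le4L-4$. For every real compression filter $\mathbf h$ and almost every source, the filters are not identifiable. The two conflicting sets of filters can be chosen nonnegative and satisfying (A3).

   (b) Let $\min(M_x,M_s)\ge12L^4\,16^L$ and $K\le4L-3$. For every linear $\Phi:\mathcal P_{M_y}\to\mathbb R^K$ and almost every source, the filters are not identifiable.

2. *(Sufficient)* Let $K=4L-2$. Let $\epsilon>0$ be rational, let $\omega_k$ be the square root of the $k$-th prime, and put

$$
h[m]=\sum_{k=1}^{2L-1}e^{-\epsilon\omega_km}\cos(\omega_km),\qquad 0\le m<M_h. \tag{4}
$$

   For all $M_x$ and $M_s$, the filters are identifiable for every source with $S_0(e^{(\epsilon+\mathrm j)\omega_k})\ne0$, $k=1,\dots,2L-1$. This includes almost every source, and every nonzero source with rational taps.

The necessary conditions rest on two lemmas. For $0\le m<M_x$, define $\Phi_m:\mathcal P_{M_s}\to\mathbb R^K$ by $\Phi_m(S)=\Phi(z^mS)$. For $a<b$, put

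$$
\kappa_{ab}=\dim\Phi(z^a\mathcal P_{M_s+b-a}),\qquad
\rho_{ab}=\operatorname{rank}\big(S\mapsto(\Phi_aS,\Phi_bS)\big).
$$

**Lemma 1.** Suppose that $0\le a<b<M_x$, $b-a\ge2L-1$, and

$$
2\kappa_{ab}\le\rho_{ab}+4L-4. \tag{5}
$$

Then for almost every source the filters are not identifiable. The conflicting sets of filters can be chosen nonnegative and satisfying (A3).

**Lemma 2.** Let $\Sigma$ be the set of probability vectors in $\mathbb R^{2L+1}$ with at most $L$ nonzero entries. No continuous map $\Sigma\times\Sigma\to\mathbb R^{4L-4}$ is injective.

For $L=2$, Lemma 2 is Ummel's solution of a problem of Menger [10]. Our proof adapts the parity argument that Skopenkov [11] gave for products of graphs.

### Proof of Theorem 1

In the necessary conditions we may take $N=2$, since further channels can repeat the second one. We may also increase $K$ to its largest allowed value, by appending taps to $\mathbf h$ or rows to $\Phi$.

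***Necessary Condition (a):*** Let $K=4L-4$, $a=0$ and $b=2L-1\le K$. Since $\kappa_{0b}\le K$, condition (5) follows once we show that $\rho_{0b}\ge\kappa_{0b}$.

Let $D_0$ and $D_1$ delete the last and the first entry of a vector, respectively. Every subspace $\mathcal U\subseteq\mathbb R^{r+1}$ satisfies

$$
\dim(D_0\mathcal U+D_1\mathcal U)\ge\min(\dim\mathcal U,\,r). \tag{6}
$$

Indeed, suppose that the left side is less than $\dim\mathcal U$. Then $D_1-tD_0$ has a nontrivial kernel in $\mathcal U$ for every real $t$. Thus $\mathcal U$ contains every vector $(1,t,\dots,t^r)$. So $\mathcal U=\mathbb R^{r+1}$, and the left side equals $r$.

Put $\eta_i[m]=h[M_y-1+i-m]$. For $0\le l\le b$, let $\mathcal U_l$ be the span of the $\eta_i$ with $-l\le i<K$, restricted to $0\le m<M_s+b-l$. All these taps exist because $b\le M_x-1$. Since $\eta_i[m+1]=\eta_{i-1}[m]$, we have

$$
\dim\mathcal U_0=\kappa_{0b},\qquad \mathcal U_{l+1}=D_0\mathcal U_l+D_1\mathcal U_l.
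$$

The rows of $\Phi_0$ are the $\eta_i$ with $0\le i<K$, and those of $\Phi_b$ are the $\eta_i$ with $-b\le i<K-b$. As $b\le K$, together they span $\mathcal U_b$. Hence $\rho_{0b}=\dim\mathcal U_b$. Applying (6) $b$ times, always with $r\ge M_s\ge K\ge\kappa_{0b}$, gives $\rho_{0b}\ge\kappa_{0b}$. Lemma 1 now proves (a).

***Necessary Condition (b):*** Let $K=4L-3$, and set

$$
B=6L^2,\qquad T=2LB\,2^K,\qquad J=(2K+1)T.
$$

The hypothesis gives $J<\min(M_x,M_s)$. We first show that either Lemma 1 applies or $\Phi$ acts as reduction modulo a polynomial. We then treat the second case with Lemma 2.

*Step 1: a range of delays with a common image.* Let $c_m=\Phi(z^m)$. The image of $\Phi_m$ is $W_m=\operatorname{span}(c_m,\dots,c_{m+M_s-1})$. If $0\le m<J$ and $W_m\ne W_{m+1}$, then $c_m\notin W_{m+1}$ or $c_{m+M_s}\notin W_m$.

In the first case, $c_m$ is outside the span of the $c_{m'}$ with $m<m'<J$. Such vectors $c_m$ are linearly independent, so there are at most $K$ of them. In the second case, $c_{m+M_s}$ is outside the span of the $c_{m'+M_s}$ with $0\le m'<m$. This also happens at most $K$ times.

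Among $2K+1$ consecutive blocks of $T$ steps, one therefore has no change, say $W_a=\dots=W_{a+T}=W$. We use only filters in $z^a\mathcal P_{T+1}$. Replacing $\Phi$ by $Y\mapsto\Phi(z^aY)$, we may assume that $a=0$ and $M_x=T+1$.

*Step 2: reduction modulo a polynomial.* Now $\kappa_{ab}=\dim W\le\rho_{ab}$ for all $0\le a<b\le T$. Lemma 1 finishes the proof if $\dim W<K$, or if $\rho_{ab}>K$ for some pair with $b-a\ge2L-1$.

Otherwise every $\Phi_m$ has rank $K$, and $\ker\Phi_a=\ker\Phi_b$ whenever $b-a\ge2L-1$. Every index is at distance at least $2L-1$ from $0$ or from $T$. So all the $\Phi_m$ have the same kernel $\mathcal Z$, of codimension $K$.

If $S\in\mathcal Z$ has degree less than $M_s-1$, then $\Phi_0(zS)=\Phi_1(S)=0$, so $zS\in\mathcal Z$. Let $p$ be a nonzero element of $\mathcal Z$ of least degree. Minimality gives $\deg p\le K$. The space $\mathcal Z$ contains all multiples of $p$ in $\mathcal P_{M_s}$, which gives $\deg p\ge K$. Also $p(0)\ne0$, since otherwise $p/z\in\ker\Phi_1=\mathcal Z$.

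Thus $p$ has degree $K$ and nonzero roots. Since $\Phi$ vanishes on $z^m\mathcal Z$ for $0\le m\le T$, it vanishes on all multiples of $p$ in $\mathcal P_{M_s+T}$.

*Step 3: an ambiguity modulo $p$.* The set $\mathcal H=\{w\ne0:\ 0\le\arg w<\pi\}$ is convex, and $\mathbb C\setminus\{0\}$ is the disjoint union of $\mathcal H$ and $-\mathcal H$. Color each integer $m\in[0,2L\,2^K]$ by the set of roots $\lambda$ of $p$ with $\lambda^{Bm}\in\mathcal H$. There are at most $2^K$ colors, so some distinct $m_0,\dots,m_{2L}$ share a color. For $\alpha,\beta\in\Sigma$, define the $L$-sparse polynomials

$$
f_\alpha=\sum_{i=0}^{2L}\alpha_iz^{2i},\qquad g_\beta=\sum_{i=0}^{2L}\beta_iz^{Bm_i}.
$$

Their degrees are at most $T$. By convexity, $g_\beta$ vanishes at no root of $p$, so it is invertible modulo $p$.

Since $K$ is odd, $p$ has a real root $\lambda_0\ne0$. All exponents above are even, so $f_\alpha(\lambda_0)g_\beta(\lambda_0)>0$. The continuous map

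$$
(\alpha,\beta)\longmapsto\frac{f_\alpha g_\beta}{f_\alpha(\lambda_0)g_\beta(\lambda_0)}\bmod p
$$

takes values in the residues equal to $1$ at $\lambda_0$. These form an affine space of dimension $K-1=4L-4$. By Lemma 2, there are $(\alpha,\beta)\ne(\alpha',\beta')$ and $c>0$ with

$$
f_\alpha g_\beta\equiv c\,f_{\alpha'}g_{\beta'}\pmod p. \tag{7}
$$

The two sides of (7) are different polynomials. Indeed, the exponents $2i+Bm_l$ are distinct because $B>4L$. Equality would therefore give $\alpha_i\beta_l=c\,\alpha'_i\beta'_l$ for all $i,l$. Summing over the indices would force $c=1$ and $(\alpha,\beta)=(\alpha',\beta')$.

Given any source $S_0$, take

$$
(X_1,X_2)=(f_\alpha,\,g_{\beta'}),\qquad(\hat X_1,\hat X_2)=(cf_{\alpha'},\,g_\beta).
$$

Let $\hat S\in\mathcal P_K$ represent $S_0g_{\beta'}g_\beta^{-1}$ modulo $p$. By (7), $\hat S\hat X_n\equiv S_0X_n\pmod p$ for $n=1,2$, so the measurements agree. Since $Q_{12}\ne0$, relation (2) fails.

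***Sufficient Condition:*** As in [1], consider a filter

$$
h[m]=\sum_{k=1}^K\lambda_k^{-m} \tag{8}
$$

with distinct nonzero complex *nodes* $\lambda_k$. Substituting in (1) gives

$$
\mathbf T_h(Y)[i]=\sum_{k=1}^K\lambda_k^{-(M_y-1+i)}\,Y(\lambda_k).
$$

This Vandermonde system is invertible. Hence $(\hat S,\{\hat X_n\})$ is an alternative solution exactly when $\hat S\hat X_n=S_0X_n$ at every node.

Suppose that $S_0$ vanishes at no node. Then every $Q_{nl}$ vanishes at all nodes. If the $\hat X_n$ are all zero, then every $X_n$ vanishes at all nodes as well, and $X_n\in\mathcal Q$. Identifiability therefore follows from the condition

$$
\text{no nonzero member of }\mathcal Q\text{ vanishes at all of }\lambda_1,\dots,\lambda_K. \tag{9}
$$

Up to a factor $1/2$, the filter (4) has the form (8), with the $4L-2$ nodes $e^{(\epsilon\pm\mathrm j)\omega_k}$. Square roots of distinct primes are linearly independent over $\mathbb Q$. Taking real and imaginary parts shows that the algebraic numbers $(\epsilon\pm\mathrm j)\omega_k$ are too. By the Lindemann–Weierstrass theorem [12, Ch. 1], exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. So the nodes are algebraically independent over $\mathbb Q$.

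If a nonzero $Q_\theta$ from (3) vanished at all nodes, they would all be algebraic over $\mathbb Q(\theta)$. This field has transcendence degree at most $4L-3$, a contradiction. Thus (9) holds. Finally, the nodes are transcendental, so no nonzero source with rational taps vanishes at any of them. ∎

The measurements in part 2 are compressed whenever the length conditions of part 1(a) hold, since then $M_y\ge6L-5>4L-2$. These conditions follow from the hypotheses $M_s>2L^2$ and $M_x>L^2$ of [4].

For the simulation parameters of [4], namely $L=6$, $M_x=100$ and $M_s=99$, each output has 198 samples. The guarantee of [4] requires 171 of them and that of [1] requires 72. By Theorem 1, 22 suffice and 20 do not.

The source condition in part 2 is of the same kind as in [1]. Some condition is unavoidable for long sources. If $M_s>NK$, then for any given filters some nonzero source produces only zero measurements.

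We have not shown that the filters built in Step 3 satisfy (A3). If identifiability is required only for coprime filters, Theorem 1 places the optimum for filter-based compression at $4L-3$ or $4L-2$.

## IV. Generic and Harmonic Compression Filters

### A. Generic filters

The filters in [4] are learned without any structural constraint. The next theorem shows that, for unstructured filters, the quadratic term of [4] can be removed but the term $M_x$ cannot.

**Theorem 2 (Generic Compression Filters).**

1. *(Necessary)* Let $M_x\ge2L$ and $K\le\min(M_x+4L-5,\ M_s/2+2L-2)$. For almost every $\mathbf h\in\mathbb R^{M_h}$ and almost every source, the filters are not identifiable.
2. *(Sufficient)* Let $K\ge M_x+4L-3$. For every nonzero source, the filters are identifiable for almost every $\mathbf h\in\mathbb R^{M_h}$.

**Proof.** *Necessary Condition:* Take $a=0$ and $b=M_x-1$. The rows of $\Phi_0$ and $\Phi_b$ are the $\eta_i$ with $i\in[0,K)\cup[-b,K-b)$. They form $\min(2K,K+b)$ distinct rows of a Toeplitz matrix with $M_s$ columns.

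Every minor of this matrix is a nonzero polynomial in the taps. This follows by induction on the size, since the lower-left entry of a square submatrix occurs nowhere else in it. For almost every $\mathbf h$ we thus have

$$
\rho_{0b}=\min(2K,\ K+M_x-1,\ M_s).
$$

As $\kappa_{0b}\le K$, the hypothesis gives (5), and Lemma 1 applies.

*Sufficient Condition:* For an alternative solution, put $E_n=S_0X_n-\hat S\hat X_n$. By (1), the coefficients of $HE_n$ with indices in $[M_y-1,M_h-1]$ vanish. We have $E_n\hat X_l-E_l\hat X_n=S_0Q_{nl}$, and the $\hat X_n$ have degree less than $M_x$. Hence $Q=Q_{nl}$ satisfies

$$
(HS_0Q)[i]=0,\qquad M_y+M_x-2\le i\le M_h-1. \tag{10}
$$

If the $\hat X_n$ are all zero, then $Q=X_n$ satisfies (10). So it suffices that no nonzero $Q\in\mathcal Q$ satisfies (10).

For fixed $Q\ne0$, (10) consists of $K-M_x+1\ge4L-2$ linear equations in $\mathbf h$. They are independent, because their coefficient vectors are distinct untruncated shifts of the reversal of $S_0Q$. For each choice of exponents in (3), the pairs $(\theta,\mathbf h)$ with $Q_\theta\ne0$ that satisfy (10) therefore form a semialgebraic set of dimension at most

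$$
(4L-3)+M_h-(4L-2)<M_h.
$$

Projection does not increase dimension [13, Ch. 2]. There are finitely many choices of exponents, so the exceptional $\mathbf h$ have measure zero. ∎

For $M_s\ge2M_x+4L-6$, Theorem 2 leaves only $K=M_x+4L-4$ undecided. The sufficient spark condition of [4] says that no nonzero $2L^2$-sparse $Q$ satisfies (10). It therefore implies the criterion used above.

### B. Harmonic filters

The D-SoS filter is (8) with nodes $e^{-\mathrm jk\omega_0}$. In this subsection the filter and its samples may be complex, as in [1]. The standard choice there is $\omega_0=2\pi/\max(2M_x-1,M_s)$ with consecutive values of $k$. For this choice, a quadratic number of samples can really be needed.

**Proposition 1.** Let $P=2L^2-2L+1$, let $d\ge3$ be odd, and let $M_s=2M_x-1=Pd$. Take $\omega_0=2\pi/(Pd)$ and the $2L^2-2L$ harmonics $k=1,\dots,P-1$. For every source, identifiability fails among filters satisfying (A3).

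**Proof.** Write $w=z^d$ and $[r]_w=1+w+\dots+w^{r-1}$. Put

$$
\begin{aligned}
X_1&=[L]_w, & X_2&=w^{L^2-2L+2}\,[L-1]_w,\\
\hat X_1&=-w^{2L-2}\,[L-1]_{w^{L-1}}, & \hat X_2&=[L]_{w^L}.
\end{aligned}
$$

These are $L$-sparse, of degree at most $d(L^2-L)<M_x$. The zeros of $X_1$ and $\hat X_2$ satisfy $w^{L^2}=1\ne w$. The nonzero zeros of $X_2$ and $\hat X_1$ satisfy $w^{(L-1)^2}=1\ne w$. So both pairs satisfy (A3). Moreover,

$$
Q_{12}=[L^2]_w+w^{L^2}[(L-1)^2]_w=[P]_w,
$$

which is nonzero and vanishes at every node. Since $\gcd(P,L)=1$, the polynomial $\hat X_2$ is invertible modulo $Q_{12}$. The source $\hat S=S_0X_2\hat X_2^{-1}\bmod Q_{12}$ lies in $\mathcal P_{M_s}$ and completes an alternative solution. ∎

Choosing the harmonics at random removes this obstruction. The argument follows the idea of the test sequences of Heintz and Schnorr [9].

**Proposition 2.** Let $\Lambda$ be a set of $P\ge4L-2$ nonzero complex numbers. Choose the nodes of (8) as a uniformly random $K$-element subset of $\Lambda$. Except with probability at most

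$$
M_x^{4L}\,(4P)^{4L-3}\,(2M_x/P)^K, \tag{11}
$$

the filters are identifiable for every source that vanishes at no node.

**Proof.** By Rónyai et al. [14], $P\ge r$ polynomials of degree at most $3$ in $r$ variables over a field have at most $\binom{3P+r}{r}\le(4P)^r$ zero patterns. Here a zero pattern is the set of those polynomials that vanish at a given point.

Apply this with $r=4L-3$ to the polynomials $\theta\mapsto Q_\theta(\lambda)$, $\lambda\in\Lambda$, for each choice of exponents in (3). The nonzero members of $\mathcal Q$ then have at most $M_x^{4L}(4P)^{4L-3}$ different zero sets in $\Lambda$. Each has fewer than $2M_x$ elements, so it contains all the nodes with probability at most $(2M_x/P)^K$. A union bound shows that (9) fails with probability at most (11). ∎

For example, let $M_x\ge2L$ and let $\Lambda$ consist of the $P$-th roots of unity. The bound (11) is below $M_x^{-4L}$ for $P=4M_x^2$ and $K=16L$. It is also below $M_x^{-4L}$ for $P=(2M_x)^{12L}$ and $K=4L-2$. In the second case we may instead take $\Lambda=\{1,\dots,P\}$. So a real filter with rational taps also attains $4L-2$.

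## V. Conclusion

With a known source, $2L$ samples per channel identify all $L$-sparse filters. With an unknown source and unrestricted lengths, the exact number is $4L-2$, so blindness costs just under a factor of two. Sums of exponentials attain this count, while generic filters and consecutive harmonics can need far more. These results concern uniqueness from noiseless data, and we do not claim an efficient or well-conditioned decoder at the threshold. It remains open whether $4L-3$ samples can suffice at moderate lengths or for coprime filters alone.

## Appendix

Both proofs use the set $\mathcal M$ of vectors in $\mathbb R^{2L-1}$ with median zero. Equivalently, these vectors have at most $L-1$ positive and at most $L-1$ negative entries. Subtracting the mean maps $\mathcal M$ onto the zero-sum hyperplane, and subtracting the median inverts this map. Thus $\mathcal M$ is homeomorphic to $\mathbb R^{2L-2}$ by a map that commutes with negation. This is the deleted-join construction behind the van Kampen–Flores theorem [15, Ch. 5].

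### A. Proof of Lemma 1

As before, take $N=2$. Put $d=b-a$ and fix any $S_*\in\mathcal P_{M_s}$. Choose a subspace $\mathcal E\subseteq\mathcal P_{M_s}$ of dimension $\rho_{ab}$ on which $(\Phi_a,\Phi_b)$ is injective. For $(u,v,t,\Delta)\in\mathcal M\times\mathcal M\times\mathbb R\times\mathcal E$, define $S^\pm=S_*\pm\Delta$ and the $L$-sparse polynomials

$$
U^\pm=1+\sum_{i=1}^{2L-1}u_i^\pm z^i,\qquad
V^\pm=(1\pm t)z^d+\sum_{i=1}^{2L-1}v_i^\pm z^{d-i}.
$$

Consider the map

$$
F(u,v,t,\Delta)=\Big(\Phi\big(z^a(S^+U^+-S^-U^-)\big),\ \Phi\big(z^a(S^+V^+-S^-V^-)\big)\Big).
$$

Negating the argument exchanges the two superscripts, so $F$ is continuous and odd. Its domain is a Euclidean space of dimension $4L-3+\rho_{ab}$. Its values lie in a space of dimension $2\kappa_{ab}$, which is smaller by (5). By the Borsuk–Ulam theorem [15], $F$ has a zero on every sphere about the origin.

Take a zero on a sphere so small that $\|u\|_1<1$ and $\|v\|_1+|t|<1$. We have $(u,v,t)\ne0$. Otherwise $\Delta\ne0$, and $F=2(\Phi_a\Delta,\Phi_b\Delta)$ would be nonzero.

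The polynomials $U^\pm$ have no zero in $|z|\le1$, and the $V^\pm$ have none in $|z|\ge1$. So neither $(U^+,V^+)$ nor $(U^-,V^-)$ has a common zero. If the two pairs differed by a rational factor $G$, it would be constant, and $U^\pm(0)=1$ would give $G=1$. This forces $(u,v,t)=0$, which was excluded.

Hence the filters $(z^aU^+,z^aV^+)$ with source $S^+$, and $(z^aU^-,z^aV^-)$ with source $S^-$, give the same measurements and violate (2). Both pairs are nonnegative and satisfy (A3).

The source $S^+$ can be taken arbitrarily close to $S_*$, so the sources admitting such an ambiguity are dense. They form a semialgebraic set by the Tarski–Seidenberg theorem. The complement is semialgebraic with empty interior, and therefore has measure zero [13, Ch. 2]. ∎

### B. Proof of Lemma 2

We use homology with coefficients modulo 2. The space $\Sigma$ is the $(L-1)$-skeleton of the simplex with vertices $0,\dots,2L$. Write $e$ for the vertex $0$, and $[0,A]$ for the simplex spanned by $0$ and a set $A$. Define

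$$
Z=\sum_A\partial[0,A]\times\partial[0,A^c].
$$

Here $A$ runs over the $L$-element subsets of $\{1,\dots,2L\}$ that contain $2L$, and $A^c$ is the complement in $\{1,\dots,2L\}$. Each term is a product of cycles, so $Z$ is a cellular $(2L-2)$-cycle in $\Sigma\times\Sigma$. Let $|Z|$ be the union of its closed cells. The two factors in each term share only $e$, so $|Z|$ meets the diagonal at most in $(e,e)$.

We next describe $Z$ near $(e,e)$. Its top cells through this point have the form $[0,\sigma]\times[0,\sigma']$, where $\sigma,\sigma'$ are disjoint $(L-1)$-element sets. Such a cell arises when $A$ consists of $\sigma$ and one of the two remaining labels. The number of admissible $A$ is two if $2L\in\sigma$, zero if $2L\in\sigma'$, and one otherwise. So the cell belongs to $Z$ exactly when $\sigma,\sigma'\subseteq\{1,\dots,2L-1\}$.

It follows that the open neighborhood $O=\{(\alpha,\alpha')\in|Z|:\ \alpha_0>0,\ \alpha'_0>0\}$ of $(e,e)$ is homeomorphic to $\mathcal M$, through

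$$
u_i=\alpha_i/\alpha_0-\alpha'_i/\alpha'_0,\qquad 1\le i\le2L-1.
$$

Exchanging $\alpha$ and $\alpha'$ corresponds to negating $u$.

Put $r=4L-4$, and suppose that $F:\Sigma\times\Sigma\to\mathbb R^r$ is continuous and injective. On $\Omega=|Z|\times|Z|$, define

$$
\Psi\big((\alpha,\alpha'),(\beta,\beta')\big)=F(\alpha,\beta)-F(\alpha',\beta').
$$

Its only zero is $o=((e,e),(e,e))$. Consider the composition

$$
H_r(\Omega)\longrightarrow H_r(\Omega,\Omega\setminus\{o\})\xrightarrow{\ \Psi_*\ }H_r(\mathbb R^r,\mathbb R^r\setminus\{0\}). \tag{12}
$$

It is zero, because it also factors through $H_r(\mathbb R^r)=0$.

On the other hand, $O\times O\cong\mathbb R^r$ is an open neighborhood of $o$. On this connected manifold, the local class of the cycle $Z\times Z$ is locally constant, and it is nonzero in the interior of a top cell. So the first map in (12) sends $[Z\times Z]$ to the generator.

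On $O\times O$ the map $\Psi$ is odd and vanishes only at the origin. By excision, the second map in (12) is multiplication by the degree of $\Psi/\|\Psi\|$ on the unit sphere. An odd self-map of a sphere has odd degree [16, Prop. 2B.6]. So (12) is nonzero, a contradiction. ∎
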